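# A Short Proof of Sharp Generalization for Shallow Neural Networks with Channel Attention by Feature Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Li proved that a two-layer ReLU network with channel attention, with both layers trained by early-stopped gradient descent, has regression risk $O(\varepsilon_n^2)$ on an interpolation ball. Here $\varepsilon_n$ is the critical radius of the attention kernel. We give a short, self-contained proof based on two observations. First, one polar decomposition turns the training of the output weights into linear gradient descent with a small gradient error. Second, the attention covariance is at least the fifth power of a trace-class operator, so one unlocalized covariance estimate controls both the population norm and the stopping time. No local Rademacher complexity, self-bounding inequality or nonsingularity of a Gram matrix is needed. The proof also lowers the factor $\varepsilon_n^{-6}$ in the sufficient width and auxiliary-sample size to $\varepsilon_n^{-4}$. With one concentration step changed, it gives the corresponding theorem for covariates on $\mathbb R^d$.

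**Index Terms:** Nonparametric Regression, Channel Attention, Early Stopping, Feature Alignment, Critical Radius

## I. Introduction

Wide neural networks trained by gradient descent (GD) behave like kernel methods [2], and early-stopped kernel GD attains the rate given by the critical radius of its kernel [3]. Yang and Li [1] established this rate for a finite two-layer ReLU network with a fixed channel attention matrix and two trained layers. This paper gives a simpler proof of their theorem under weaker size conditions.

**Related works on regression risk.** The proof in [1], the only one we know, continues the approach of [4], [5]. It follows the vector of training residuals, rebuilds from it a function of bounded reproducing kernel Hilbert space (RKHS) norm, and applies local Rademacher complexity [6]. A separate leave-one-out argument locates the stopping time. The work closest to our treatment of training is that of Nguyen and Mücke [7]. For smooth activations without attention, they unroll a perturbed linear recursion and bound it in two norms, as we do.

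**Related works on alignment and covariance comparison.** The idea of aligning random features with their infinite-width limit by an isometry is taken from Guth, Ménard, Rochette and Mallat [8], who prove mean-square bounds under polynomial eigenvalue decay. Comparisons of regularized covariances and effective dimensions are standard [9], [11], [13]. The way we exploit a high operator power is a form of the embedding property of [10]. Our noise estimate uses the Gaussian device of [12], which [1] also uses. The two concentration lemmas of Appendix A are routine, and versions of both appear in [1].

**Contribution.** We show that the attention features can be aligned uniformly, with an error linear in the sampling errors (Lemma V.1). The output weights then obey a single linear recursion, in which the noise becomes a bounded shift of the target (Theorem V.4). The training covariates are handled by the same elementary estimate as the auxiliary sample (Lemma V.2). No result of [1] is used.

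**Notations.** We write $\|\cdot\|$ for Hilbert and operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt (Frobenius) norm, and $\preceq$ for the semidefinite order. We put $(u\otimes v)h=\langle v,h\rangle u$ and $|U|=(U^*U)^{1/2}$. A scalar added to an operator denotes that multiple of the identity.

The parameters $\mu_0,\sigma_0>0$, $s\ge1$ and $\kappa,\eta,c_t\in(0,1)$ are fixed, with $s'=2s+3$ and $b=\kappa^2/2$. Constants, including those in $\lesssim$, $\asymp$ and "sufficiently large $n$", depend only on these parameters, $d$ and the covariate law.

## II. Problem Setup

The model is that of [1], written in terms of feature vectors.

### A. Two-Layer Neural Network

Let $P$ be a law on $\mathbb S^{d-1}$ with support $\mathcal X$. The training covariates $S=(x_i)_{i\le n}$ and the auxiliary covariates $Q=(q_i)_{i\le N}$ are i.i.d. from $P$. The responses are $y_i=f^*(x_i)+\xi_i$. Given $S$, the noises are independent and satisfy $\mathbb E e^{u\xi_i}\le e^{u^2\sigma_0^2/2}$ for all real $u$.

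The first layer $W(0)\in\mathbb R^{m\times d}$ has i.i.d. $\mathsf N(0,\kappa^2I_d)$ rows, and the output weights start at $a(0)=0$. Let $\sigma$ be the ReLU, and put $\hat h_x(t)=m^{-1/2}\sigma(W(t)x)$ and $\hat h_x=\hat h_x(0)$. The network and its fixed attention matrix are
$$
f_t(x)=a(t)^\top A\,\hat h_x(t),\qquad A=\frac1{N^2}\sum_{i,j=1}^NK^{(s)}(q_i,q_j)\,\hat h_{q_i}\hat h_{q_j}^\top, \tag{1}
$$
where $K^{(s)}$ is defined next.

### B. Kernel and Target Function

Let $\mathcal H=L^2(\mathsf N(0,\kappa^2I_d))$ and $h_x(w)=\sigma(w^\top x)$, so that $\|h_x\|^2=b<1/2$. The ReLU covariance kernel is $K(x,x')=\langle h_x,h_{x'}\rangle$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its positive eigenvalues on $L^2(P)$, with continuous orthonormal eigenfunctions $e_j$. For $p\ge1$, put $K^{(p)}(x,x')=\sum_j\lambda_j^pe_j(x)e_j(x')$.

The attention kernel is the composition of $K,K^{(s)},K,K^{(s)},K$ under $P$, which equals $K^{(s')}$. The target lies in its RKHS ball of radius $\mu_0$:
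$$
f^*=\sum_j\beta_je_j,\qquad \sum_j\beta_j^2\lambda_j^{-s'}\le\mu_0^2 .
$$

Let $C=\mathbb E_P[h_x\otimes h_x]$, which has trace $b$. The vectors $v_j=\lambda_j^{-1/2}\mathbb E_P[e_j(x)h_x]$ form an orthonormal basis of $(\ker C)^\perp$, with $Cv_j=\lambda_jv_j$ and $\langle v_j,h_x\rangle=\sqrt{\lambda_j}e_j(x)$. If $Cv=0$, then $\langle v,h_x\rangle$ vanishes almost surely, and hence on $\mathcal X$ by continuity. Thus $K^{(p)}(x,x')=\langle h_x,C^{p-1}h_{x'}\rangle$ on $\mathcal X$, where $C^0=I$.

Setting $\psi_x=C^{s+1}h_x$ and $\theta^*=\sum_j\beta_j\lambda_j^{-s'/2}v_j$, we obtain $K^{(s')}(x,x')=\langle\psi_x,\psi_{x'}\rangle$ and
$$
f^*(x)=\langle\theta^*,\psi_x\rangle,\qquad \|\theta^*\|\le\mu_0,\qquad \|\psi_x\|^2\le D_0:=b\lambda_1^{s'-1}. \tag{2}
$$
This formula extends $f^*$ to the whole sphere. With weights $\omega_i=1/N$, the attention matrix factors as
$$
A=UC^{s-1}U^*,\qquad U=\sum_i\omega_i\,\hat h_{q_i}\otimes h_{q_i}:\mathcal H\to\mathbb R^m . \tag{3}
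$$
We also put $C_Q=\sum_i\omega_i\,h_{q_i}\otimes h_{q_i}$ and $M=\sum_i\omega_i$. On the sphere, $M=1$ and $D_0<1$.

### C. Unbounded Input Space and Normalization

For a law $P$ on $\mathbb R^d$, put $\tau(x)=\sqrt{1+\|x\|^2}$ and $\phi(x)=(1,x)/\tau(x)\in\mathbb S^d$. Assume $M_2=\mathbb E_P\tau^2<\infty$. Working in dimension $d+1$, define
$$
C=\mathbb E_P[\tau(x)^2h_{\phi(x)}\otimes h_{\phi(x)}],\qquad K^{(p)}(x,x')=\tau(x)\tau(x')\langle h_{\phi(x)},C^{p-1}h_{\phi(x')}\rangle ,
$$
and let $\lambda_1=\|C\|$. The RKHS ball of $K^{(s')}$ of radius $\mu_0$ consists of the functions $f^*(x)=\tau(x)\langle\theta^*,\psi_{\phi(x)}\rangle$ with $\|\theta^*\|\le\mu_0$.

The normalized network $f_t^{\rm nor}$ is trained on the pairs $(\phi(x_i),y_i/\tau(x_i))$ with
$$
A=\frac1{N^2}\sum_{i,j}\tau(q_i)\tau(q_j)K^{(s)}(q_i,q_j)\,\hat h_{\phi(q_i)}\hat h_{\phi(q_j)}^\top .
$$
The estimator is $f_t(x)=\tau(x)f_t^{\rm nor}(\phi(x))$. For the normalized inputs and target, (2) and (3) remain true with $\omega_i=\tau(q_i)^2/N$.

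### D. Kernel Complexity

Let $\Sigma=\mathbb E_P[\psi_x\otimes\psi_x]$ and $\Sigma_n=n^{-1}\sum_i\psi_{x_i}\otimes\psi_{x_i}$, using normalized inputs in the unbounded case. Both are nonzero, because $0\ne h_x\perp\ker C$ for inputs from the support. Their positive eigenvalues $\nu_1\ge\nu_2\ge\cdots$ and $\hat\nu_1\ge\hat\nu_2\ge\cdots$ are those of the integral operator of $\langle\psi_x,\psi_{x'}\rangle$ and of its Gram matrix divided by $n$.

Define the nonincreasing functions $\mathcal D(u)=\sum_j\min\{\nu_j/u,1\}$ and $\hat{\mathcal D}(u)=\sum_j\min\{\hat\nu_j/u,1\}$. The squared critical radii $r=\varepsilon_n^2$ and $\hat r=\hat\varepsilon_n^2$ and the stopping time are determined by
$$
nr=\sigma_0^2\mathcal D(r),\qquad n\hat r=\sigma_0^2\hat{\mathcal D}(\hat r),\qquad \hat T=\lfloor1/(\eta\hat r)\rfloor . \tag{4}
$$

Put $\mathcal N=\operatorname{tr}\Sigma(\Sigma+r)^{-1}$, so that $\mathcal N\le\mathcal D(r)\le2\mathcal N$. By (4), $nr^2\le\sigma_0^2\operatorname{tr}\Sigma\le\sigma_0^2D_0$. We always take $n$ large enough that $r\le\min\{\nu_1,1/6\}$. Then
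$$
\sigma_0^2/n\le r\le\sigma_0\sqrt{D_0/n},\qquad 1/2\le\mathcal N\le nr/\sigma_0^2 . \tag{5}
$$

## III. Main Results

### A. Spherical Input Space

**Theorem III.1.** There are constants $c_0,c>0$ such that the following holds for all sufficiently large $n$. Let $\delta\in(0,1)$, $m\ge2$ and
$$
m\ge c_0\,\varepsilon_n^{-4}\,d\log m,\qquad N\ge c_0\,\varepsilon_n^{-4}\log(2/\delta). \tag{6}
$$
Train both layers as in Section IV. With probability at least $1-\delta-4/n-\exp(-cn\varepsilon_n^2)$, we have $\hat T\asymp\varepsilon_n^{-2}$ and
$$
\mathbb E_P(f_t-f^*)^2\lesssim\frac1{\eta t}+\varepsilon_n^2\qquad\text{for all }1\le t\le\hat T. \tag{7}
$$
In particular, the risk is $O(\varepsilon_n^2)$ simultaneously for all $\lceil c_t\hat T\rceil\le t\le\hat T$.

This contains [1, Theorem III.1]. That theorem assumes $m\gtrsim\max\{\varepsilon_n^{-6}d\log m,n^{1/(2d)}\}$ and $N\gtrsim\varepsilon_n^{-6}\log(2/\delta)$, which imply $m\ge2$ and (6) for large $n$. Its assumptions that $P$ is non-atomic and $d\ge5$ are not needed here.

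**Theorem III.2.** If $\lambda_j\asymp j^{-2\alpha}$ with $\alpha>1/2$, then Theorem III.1 holds with $\varepsilon_n^2\asymp n^{-2\alpha s'/(2\alpha s'+1)}$.

### B. Unbounded Input Space

**Theorem III.3.** In the setting of Section II-C, suppose $\eta D_0\le1$. There are constants $c_0,c>0$ such that the following holds for all sufficiently large $n$. Let $m\ge2$ and $m\ge c_0\varepsilon_n^{-4}(d+1)\log m$. Let $\delta\in(0,1)$, and let $N$ satisfy
$$
\Pr\big\{\|C_Q-C\|+|M-M_2|\le\varepsilon_n^2/c_0\big\}\ge1-\delta. \tag{8}
$$
Put $B=(\mu_0+12/5)\sqrt{D_0}+1$. With probability at least $1-\delta-3/n-c_0\exp(-cn\varepsilon_n^2)$, we have $\hat T\asymp\varepsilon_n^{-2}$ and, for all $\lceil c_t\hat T\rceil\le t\le\hat T$ and $R\ge0$,
$$
\mathbb E_P\frac{(f_t-f^*)^2}{\tau^2}\lesssim\varepsilon_n^2,\qquad \sup_x\frac{|f_t(x)-f^*(x)|}{\tau(x)}\le B,
$$
$$
\mathbb E_P(f_t-f^*)^2\le c_0(1+R^2)\varepsilon_n^2+B^2\,\mathbb E_P[\tau^2\mathbf 1_{\{\|x\|>R\}}].
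$$

Every sufficiently large $N$ satisfies (8), by the law of large numbers in the space of Hilbert–Schmidt operators. The theorem contains [1, Theorem III.3]. That theorem requires a larger width, $\eta<1/(2D_0)$, and (8) in Hilbert–Schmidt norm at tolerance of order $\varepsilon_n^3$. Its uniform bound is the larger constant $(2\mu_0+1+\sqrt2)\sqrt{D_0}+1$.

### C. Comparison with the Proof in [1]

The table compares the two proofs of the spherical theorem.

| | Yang and Li [1] | This paper |
|---|---|---|
| Initialization | Five-factor kernel product, with row bounds for $A$ and $W(0)$ | One polar decomposition |
| Training | Joint induction on residuals, filtered RKHS sums and both layers, followed by a function decomposition | One recursion for the output weights |
| Population risk | Local Rademacher complexity and contraction | Unlocalized covariance estimate |
| Stopping time | Leave-one-out resolvents and self-bounding concentration | The same estimate |
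| Bound on output weights | $O(\hat T^{1/4})$ | $O(1)$ |
| Factor in $m$ and $N$ | $\varepsilon_n^{-6}$ | $\varepsilon_n^{-4}$ |

We do not revisit the sub-Gaussian specialization in [1] or its comparison with a network without attention.

## IV. Training by Gradient Descent

Let $u_i(t)=f_t(x_i)-y_i$. Let $\Lambda_i(t)$ be the diagonal $0$–$1$ matrix marking the nonnegative coordinates of $W(t)x_i$. Simultaneous GD on the loss $(2n)^{-1}\sum_iu_i^2$ is
$$
a(t+1)=a(t)-\frac\eta n\sum_iu_i(t)\,A\hat h_{x_i}(t), \tag{9}
$$
$$
W(t+1)=W(t)-\frac\eta{n\sqrt m}\sum_iu_i(t)\,\Lambda_i(t)A\,a(t)\,x_i^\top . \tag{10}
$$

## V. Roadmap of Proofs

Three lemmas treat the initialization, the training covariates and the noise. A deterministic theorem then treats training. Apart from Lemma V.2(b), all of them apply to both constructions, with normalized data in the unbounded case. Suprema run over the unit sphere.

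The first lemma identifies the initial features of the network with $\psi_x$. Put
$$
\Delta=\sup_{x,x'}|\langle\hat h_x,\hat h_{x'}\rangle-\langle h_x,h_{x'}\rangle|,\qquad \rho=M\Delta+\|C_Q-C\|,\qquad L=(1+\lambda_1)^{s+1}.
$$

**Lemma V.1 (Alignment).** If $\rho\le1$, then $\|A\|\le L$, and there is a linear isometry $J:\mathbb R^m\to\mathcal H$ with $\sup_x\|JA\hat h_x-\psi_x\|\le2L\rho$.

The second lemma compares the norms and the critical radii together. Put $Z=(\Sigma+r)^{-1/2}(\Sigma_n-\Sigma)(\Sigma+r)^{-1/2}$.

**Lemma V.2 (Covariates).** (a) If $\|Z\|\le1/2$ and $|\operatorname{tr}Z|\le\mathcal N/2$, then
$$
\Sigma\preceq2\Sigma_n+r,\qquad r/6\le\hat r\le6r. \tag{11}
$$
(b) In the spherical construction, for sufficiently large $n$, the hypothesis of (a) holds with probability at least $1-1/n$.

The noise enters through its ridge fit $z=(\Sigma_n+\hat r)^{-1}\frac1n\sum_i\xi_i\psi_{x_i}$, which does not depend on $t$.

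**Lemma V.3 (Noise).** Given $S$, with probability at least $1-1/n-\exp(-n\hat r/(120\sigma_0^2))$,
$$
\|\Sigma_n^{1/2}z\|^2+\hat r\|z\|^2\le\tfrac43\hat r,\qquad \frac1n\sum_i|\xi_i|\le2\sigma_0. \tag{12}
$$

Finally, a gradient error of order $\hat r$ is harmless over $1/(\eta\hat r)$ steps.

**Theorem V.4 (Training).** There is a constant $c_*\in(0,1)$ with the following property. Suppose that $\eta D_0\le1$, that (11) and (12) hold, and that
$$
\rho+\frac1{mr}\le c_*r. \tag{13}
$$
Then (7) holds, and $\sup_x|f_t(x)-f^*(x)|\le B=(\mu_0+12/5)\sqrt{D_0}+1$ for all $t\le\hat T$.

## VI. Conclusion

Up to an isometry, the output layer of the attention network runs inexact GD on the features $C^{s+1}h_x$. This gives the critical-radius risk bound of [1] from one linear recursion, with smaller sufficient sizes. We do not claim that the factor $\varepsilon_n^{-4}$ is necessary.

## Appendix A. Mathematical Tools

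The spherical proof uses the following textbook facts.

- If $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$. If $X$ is also invertible, then $Y^{-1}\preceq X^{-1}$ [14].
- If a function $F$ of $k$ independent variables changes by at most $\ell$ when one variable changes, then $\Pr\{F>\mathbb EF+u\}\le e^{-2u^2/(k\ell^2)}$ [15].
- An average of $m$ i.i.d. variables of bounded sub-exponential norm deviates from its mean by more than $u\in(0,1]$ with probability at most $2e^{-cmu^2}$. The sphere $\mathbb S^{d-1}$ has a $u$-net of size at most $(1+2/u)^d$ [16].

**Lemma A.1.** For $k$ i.i.d. points from a spherical law $P$, with probability at least $1-\delta$,
$$
F:=\Big\|\frac1k\sum_{i\le k}h_{x_i}\otimes h_{x_i}-C\Big\|_{\rm HS}\le\sqrt{\log(2/\delta)/k}.
$$

*Proof.* Each $h_{x_i}\otimes h_{x_i}$ has norm $b$, so independence gives $\mathbb EF^2\le b^2/k$. Changing one point changes $F$ by at most $2b/k$. Hence $F\le b(1+\sqrt{2\log(1/\delta)})/\sqrt k$ with probability at least $1-\delta$. This implies the claim because $b\le1/2$. ∎

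**Lemma A.2.** There is an absolute constant $c_1$ such that, if $m\ge2$ and $m\ge c_1^2d\log m$, then $\Delta\le c_1\sqrt{d\log m/m}$ with probability at least $1-2/m$.

*Proof.* The variable $\sigma(w^\top x)\sigma(w^\top x')$ lies between $0$ and $\frac12((w^\top x)^2+(w^\top x')^2)$, so its sub-exponential norm is bounded by an absolute constant. Take an $m^{-2}$-net and $u=\frac{c_1}2\sqrt{d\log m/m}$. For large $c_1$, the error exceeds $u$ at some pair of net points with probability at most $2(3m^2)^{2d}e^{-cmu^2}\le1/m$.

The two kernels are Lipschitz in each argument, with constants $\|W(0)\|_{\rm HS}^2/m$ and $d$. By Markov's inequality, the first constant is at most $dm$ with probability at least $1-1/m$. On both events, $\Delta\le u+4d/m\le2u$. ∎

## Appendix B. Detailed Proofs

### A. Proofs of the Main Results

*Proof of Theorem III.1.* For large $c_0$, (5) and (6) give $m\ge n$. By Lemmas A.1 and A.2, with probability at least $1-\delta-2/n$,
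$$
\rho\le(1+c_1)\,r/\sqrt{c_0}.
$$
Also $1/(mr)\le2r/c_0$, so (13) holds when $c_0$ is large.

Lemma V.2 gives (11) with probability at least $1-1/n$. For every $S$ satisfying (11), Lemma V.3 gives (12) with conditional failure probability at most $1/n+\exp(-nr/(720\sigma_0^2))$. On the intersection of these events, (4) and (11) give $\hat T\asymp1/r$, and Theorem V.4 gives (7). ∎

*Proof of Theorem III.2.* We have $\nu_j=\lambda_j^{s'}\asymp j^{-2\alpha s'}$. Splitting the sum at $j=\lceil r^{-1/(2\alpha s')}\rceil$ gives $\mathcal D(r)\asymp r^{-1/(2\alpha s')}$. Substitute this into (4). ∎

### B. Proofs of the Key Technical Results

*Proof of Lemma V.1.* Put $\gamma=M\Delta/2$. For $v\in\mathcal H$, expanding both squares and applying Cauchy–Schwarz gives
$$
\big|\|Uv\|^2-\|C_Qv\|^2\big|\le\Delta\Big(\sum_i\omega_i|\langle h_{q_i},v\rangle|\Big)^2\le2\gamma\langle v,C_Qv\rangle .
$$
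Thus $(C_Q-\gamma)^2\preceq|U|^2+\gamma^2\preceq(C_Q+\gamma)^2$. Taking square roots and using $C_Q-\gamma\preceq|C_Q-\gamma|$, we get
$$
C_Q-\gamma\preceq(|U|^2+\gamma^2)^{1/2}\preceq C_Q+\gamma .
$$
The middle operator is within $\gamma$ of $|U|$, so $\||U|-C_Q\|\le M\Delta$. Moreover, $U^*\hat h_x=\sum_i\omega_i\langle\hat h_{q_i},\hat h_x\rangle h_{q_i}$ is within $M\Delta$ of $C_Qh_x$. Hence
$$
\||U|-C\|\le\rho,\qquad \|U^*\hat h_x-Ch_x\|\le\rho .
$$
In particular $\|U\|\le1+\lambda_1$, and (3) gives $\|A\|\le L$.

The map $Uv\mapsto|U|v$ is an isometry on the range of $U$. Since $\mathcal H$ is infinite dimensional, it extends to an isometry $J:\mathbb R^m\to\mathcal H$. By (3),
$$
JA\hat h_x-\psi_x=|U|C^{s-1}(U^*\hat h_x-Ch_x)+(|U|-C)C^sh_x ,
$$
and each term has norm at most $L\rho$. ∎

*Proof of Lemma V.2.* (a) The bound $\|Z\|\le1/2$ means
$$
\tfrac12(\Sigma+r)\preceq\Sigma_n+r\preceq\tfrac32(\Sigma+r),
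$$
which gives the first claim. Inverting these inequalities shows that $\hat{\mathcal N}=\operatorname{tr}\Sigma_n(\Sigma_n+r)^{-1}$ lies between $2/3$ and $2$ times $\operatorname{tr}\Sigma_n(\Sigma+r)^{-1}=\mathcal N+\operatorname{tr}Z$. Hence $\mathcal N/3\le\hat{\mathcal N}\le3\mathcal N$. Since $\mathcal N\le\mathcal D(r)\le2\mathcal N$ and $\hat{\mathcal N}\le\hat{\mathcal D}(r)\le2\hat{\mathcal N}$, it follows that
$$
nr/6\le\sigma_0^2\hat{\mathcal D}(r)\le6nr .
$$
If $\hat r\ge r$, monotonicity gives $n\hat r\le\sigma_0^2\hat{\mathcal D}(r)\le6nr$. If $\hat r\le r$, it gives $n\hat r\ge\sigma_0^2\hat{\mathcal D}(r)\ge nr/6$.

(b) Let $C_S=n^{-1}\sum_ih_{x_i}\otimes h_{x_i}$. We have $\Sigma=C^{s'}$ and $\Sigma_n=C^{s+1}C_SC^{s+1}$. Therefore
$$
Z=G(C_S-C)G,\qquad G=(C^{s'}+r)^{-1/2}C^{s+1}.
$$
Using $\lambda^{s'-2}\le(\lambda^{s'}+r)^{1-2/s'}$, then $s'\ge5$ and (5), we obtain
$$
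\operatorname{tr}G^2=\sum_j\lambda_j\frac{\lambda_j^{s'-2}}{\lambda_j^{s'}+r}\le b\,r^{-2/s'}\le(n/\sigma_0^2)^{2/5}.
$$
By Lemma A.1, with probability at least $1-1/n$,
$$
\max\{\|Z\|,|\operatorname{tr}Z|\}\le\|C_S-C\|\operatorname{tr}G^2\lesssim n^{-1/10}\sqrt{\log(2n)}.
$$
For large $n$ this is at most $1/4$, which suffices because $\mathcal N\ge1/2$. ∎

*Proof of Lemma V.3.* Since $\mathbb E\xi_i^2\le\sigma_0^2$, Chebyshev's inequality gives the second bound with failure probability at most $1/n$.

The left side of the first bound equals $\xi^\top H\xi/n$, where $H_{ij}=n^{-1}\langle\psi_{x_i},(\Sigma_n+\hat r)^{-1}\psi_{x_j}\rangle$. The nonzero eigenvalues of $H$ are $\hat\nu_j/(\hat\nu_j+\hat r)$. Thus $0\preceq H\preceq I$ and $\operatorname{tr}H\le\hat{\mathcal D}(\hat r)=n\hat r/\sigma_0^2$. For an independent standard Gaussian vector $g$,
$$
\mathbb E e^{\xi^\top H\xi/(10\sigma_0^2)}=\mathbb E e^{g^\top H^{1/2}\xi/(\sqrt5\sigma_0)}\le\mathbb E e^{g^\top Hg/10}=\det(I-H/5)^{-1/2}\le e^{\operatorname{tr}H/8}.
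$$
The last step uses $-\log(1-u)\le5u/4$ on $[0,1/5]$. Markov's inequality at $\xi^\top H\xi=\frac43n\hat r$ finishes the proof, since $\frac18-\frac2{15}=-\frac1{120}$. ∎

*Proof of Theorem V.4.* Put
$$
R_0=2\mu_0+3,\qquad Y=B+2\sigma_0,\qquad \beta=\frac{\hat r}{25(R_0+R_0\sqrt{D_0}+Y)} .
$$
By (11) and (13), we have $\hat r\le1$, $\rho\le1$ and, for a sufficiently small constant $c_*$,
$$
2L\rho+\frac{L^2R_0Y}{m\hat r}\le\beta. \tag{14}
$$

**Step 1: the recursion.** Take $J$ from Lemma V.1, and put $\theta_t=Ja(t)$ and $\varphi_t(x)=JA\hat h_x(t)$. Then $f_t(x)=\langle\theta_t,\varphi_t(x)\rangle$, and (9) reads
$$
\theta_{t+1}=\theta_t-\frac\eta n\sum_iu_i(t)\varphi_t(x_i).
$$
With $\psi$ in place of $\varphi_t$, the gradient would be
$$
\frac1n\sum_i(\langle\theta_t,\psi_{x_i}\rangle-y_i)\psi_{x_i}=\Sigma_n(\theta_t-\theta^*-z)-\hat rz ,
$$
by (2) and the definition of $z$. Hence $\theta_{t+1}=\theta_t-\eta\Sigma_n(\theta_t-\theta^*-z)+\eta\zeta_t$, where
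$$
\zeta_t=\hat rz+\frac1n\sum_i\Big[\langle\theta_t,\psi_{x_i}-\varphi_t(x_i)\rangle\psi_{x_i}+u_i(t)\big(\psi_{x_i}-\varphi_t(x_i)\big)\Big].
$$
Let $\Gamma=I-\eta\Sigma_n$, so that $0\preceq\Gamma\preceq I$. Since $\theta_0=0$,
$$
\theta_t-\theta^*=-\Gamma^t\theta^*+(I-\Gamma^t)z+\eta\sum_{k=0}^{t-1}\Gamma^{t-1-k}\zeta_k. \tag{15}
$$

**Step 2: the errors stay small.** We prove by induction that, for $0\le t\le\hat T$,
$$
\|\theta_t-\theta^*\|\le\mu_0+\tfrac{12}5,\qquad \sup_x\|\varphi_t(x)-\psi_x\|\le2L\rho+\frac{\eta tL^2R_0Y}m. \tag{16}
$$
Lemma V.1 gives the case $t=0$. Whenever (16) holds at a time $t\le\hat T$, we have $\|a(t)\|=\|\theta_t\|\le R_0$. The feature error is then at most $\beta$, by (14) and $\eta t\hat r\le1$. Consequently
$$
\sup_x|f_t(x)-\langle\theta_t,\psi_x\rangle|\le R_0\beta\le\hat r,\qquad \sup_x|f_t(x)-f^*(x)|\le B. \tag{17}
$$
Together with (12), this gives $n^{-1}\sum_i|u_i(t)|\le Y$ and
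$$
\|\zeta_t\|\le\sqrt{4/3}\,\hat r+(R_0\sqrt{D_0}+Y)\beta\le\tfrac65\hat r. \tag{18}
$$

Suppose now that (16) holds up to a time $t<\hat T$. By (15) and (18),
$$
\|\theta_{t+1}-\theta^*\|\le\mu_0+\|z\|+\tfrac65\eta(t+1)\hat r\le\mu_0+\tfrac{12}5 .
$$
By (10), $\|W(t+1)-W(t)\|_{\rm HS}\le\eta LR_0Y/\sqrt m$. Since the ReLU is $1$-Lipschitz, $\|\varphi_{t+1}(x)-\varphi_t(x)\|\le\eta L^2R_0Y/m$ for every unit vector $x$. This proves (16) at time $t+1$. Hence (16)–(18) hold for all $t\le\hat T$.

**Step 3: the risk.** For $u\in[0,1]$, we have $(k+1)u(1-u)^{2k}\le u\sum_{j=0}^k(1-u)^j\le1$. Hence $\|\Sigma_n^{1/2}\Gamma^k\|\le(\eta(k+1))^{-1/2}$. Apply $\Sigma_n^{1/2}$ to (15), and use (12), (18) and $\sum_{k=1}^tk^{-1/2}\le2\sqrt t$:
$$
\|\Sigma_n^{1/2}(\theta_t-\theta^*)\|\le\frac{\mu_0}{\sqrt{\eta t}}+\tfrac65\sqrt{\hat r}+\tfrac{12}5\hat r\sqrt{\eta t}\le\frac{\mu_0}{\sqrt{\eta t}}+4\sqrt{\hat r}.
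$$
Finally, (17), (11) and (16) give
$$
\begin{aligned}
\mathbb E_P(f_t-f^*)^2&\le2\|\Sigma^{1/2}(\theta_t-\theta^*)\|^2+2\hat r^2\\
&\le4\|\Sigma_n^{1/2}(\theta_t-\theta^*)\|^2+2rR_0^2+2\hat r^2\lesssim\frac1{\eta t}+r. \qquad ∎
\end{aligned}
$$

## Appendix C. Proofs for the Unbounded Input Space

After normalization, $\Sigma$ need not be a power of $C$, so Lemma V.2(b) must be replaced. As in [13], we use the matrix Bernstein inequality with intrinsic dimension.

**Theorem C.1** ([17, Theorem 7.3.1]). Let $X_1,\dots,X_n$ be independent, centered, symmetric random matrices with $\|X_i\|\le\ell$ and $\sum_i\mathbb EX_i^2\preceq V$. Put $v=\|V\|>0$. For $u\ge\sqrt v+\ell/3$,
$$
\Pr\Big\{\Big\|\sum_iX_i\Big\|>u\Big\}\le\frac{8\operatorname{tr}V}v\exp\Big(-\frac{u^2}{2v+2\ell u/3}\Big).
$$

The same bound holds on $\mathcal H$ when $V$ is trace class. To see this, take an orthonormal basis beginning with a top eigenvector of $V$, and compress to the span of its first $k$ vectors. The compression preserves the hypotheses and $v$, and does not increase $\operatorname{tr}V$. As $k\to\infty$, the compressed norms increase to $\|\sum_iX_i\|$.

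*Proof of Theorem III.3.* We work with the normalized data. The noises $\xi_i/\tau(x_i)$ satisfy the assumption of Section II-A because $\tau\ge1$.

Put $g_i=(\Sigma+r)^{-1/2}\psi_{\phi(x_i)}$, $\Pi=\Sigma(\Sigma+r)^{-1}$ and $\ell=D_0/(nr)$. We may assume $\ell\le1/9$, since otherwise the probability statement is vacuous for large $c_0$. We have $Z=\sum_iX_i$ with $X_i=(g_i\otimes g_i-\Pi)/n$, and
$$
\|g_i\|^2\le D_0/r,\qquad \|X_i\|\le\ell,\qquad \sum_i\mathbb EX_i^2\preceq\ell\,\Pi,\qquad \tfrac12\le\|\Pi\|\le1 .
$$
Theorem C.1 gives
$$
\Pr\{\|Z\|>1/2\}\le16\mathcal N e^{-3nr/(28D_0)}.
$$
Next, $\mathcal N+\operatorname{tr}Z=n^{-1}\sum_i\|g_i\|^2$ is an average of i.i.d. variables in $[0,D_0/r]$ with mean $\mathcal N$. The multiplicative Chernoff bound gives
$$
\Pr\{|\operatorname{tr}Z|>\mathcal N/2\}\le2e^{-nr\mathcal N/(12D_0)}.
$$
By (5), $1/2\le\mathcal N\le nr/\sigma_0^2$, so both probabilities are $O(e^{-cnr})$. Outside these two events, Lemma V.2(a) gives (11), and hence $\hat T\asymp1/r$. Lemma V.3 then gives (12) with conditional failure probability at most $1/n+e^{-cnr}$.

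For large $c_0$, (5) and the width condition give $m\ge n$. On the event in (8), $M\le M_2+1$. Lemma A.2 in dimension $d+1$ therefore gives (13) with probability at least $1-\delta-2/n$, again for large $c_0$.

Theorem V.4 now yields the two bounds on the normalized error $E=(f_t-f^*)/\tau$. The last claim follows from
$$
\mathbb E_P[\tau^2E^2]\le(1+R^2)\,\mathbb E_PE^2+B^2\,\mathbb E_P[\tau^2\mathbf 1_{\{\|x\|>R\}}]. \qquad ∎
$$
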